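# Tight Sample Complexity of the Federated Power Method with Memoryless Byzantine-Resilient Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Vaswani made the federated power method Byzantine-resilient by replacing its sum with a geometric median. Their guarantee for rank-$r$ PCA in dimension $n$ needs order $n^2r^2$ samples per node. We determine how much a better analysis or a better aggregation rule can save. We consider Gaussian data with a flat noise spectrum and relative eigengap of order $\theta$. There are $L$ nodes, of which $f\le 0.4L$ are Byzantine and omniscient, and $r,L\le n^{1/50}$. If the Byzantine set may change between iterations, the best bounded, memoryless, translation-equivariant rule needs $\Theta(fn^2r/(L^2\theta^2))$ samples per node. The lower bound covers every such rule when each iteration uses a fresh batch, and every rotation-equivariant one when the data are reused. With fresh batches, anonymous rules, constant $f/L$ and the usual number of iterations, a fixed Byzantine set forces the same bound up to logarithmic factors. The geometric median itself needs $\Omega(f^2n^2r^2/(L^2\theta^2))$ samples, even with reused data and a fixed set. Thus, for constant $L$, the known guarantee is tight for its algorithm, and a change of rule within these classes saves exactly a factor of order $r$.

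## I. Introduction

In the federated power method, a center broadcasts an $n\times r$ basis. Each node multiplies it by its sample covariance matrix, and the center adds the replies and orthonormalizes the result. The usual way to protect such an iteration from Byzantine nodes is to replace the sum by a robust aggregate.

Singh and Vaswani [1] analyzed this approach for the geometric median (GM) and called it ResPowMeth. Their guarantee needs order $n^2r^2$ samples per node. Their one-shot algorithm, Subspace Median, needs only order $nr$. This work shows that the quadratic dependence on $n$ is real, and that it persists for a large class of rules that could replace the GM.

### A. Existing Work

*1) Byzantine-resilient federated PCA.* The guarantee for ResPowMeth [1, Theorem 3.4 and Remark 4.2] rests on the noisy power method analysis of Hardt and Price [2]. The authors of [1] attribute its cost to the weak signal in a random initialization. They support this with a one-step calculation and experiments, but prove no lower bound. Charisopoulos and Damle [3] give another one-shot resilient eigenspace estimator. Liu and Weng [4] prove minimax bounds for robust multi-task PCA. Minimax bounds cannot explain the cost of ResPowMeth, since the estimation problem is solvable with order $nr$ samples per node.

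*2) Attacks on particular rules.* Chen, Su and Xu [5] analyzed GM aggregation against attackers who know the center's random bits and may change nodes between iterations. The bias of the GM can grow as the square root of the dimension [6]. El Mhamdi, Guerraoui and Rouault [7] exploited a margin of this size against Krum and related rules. Yin et al. [8] observed that Byzantine nodes can hold an iteration near a saddle point. Our attack on ResPowMeth combines these ideas.

*3) Lower bounds for classes of algorithms.* Karimireddy, He and Jaggi [9] showed that permutation-invariant aggregation without history leaves an error floor in stochastic optimization. This is the closest result in spirit, but its floor does not grow with the dimension. Simchowitz, El Alaoui and Recht [10] bound the number of matrix-vector products needed for PCA without faults. We know of no earlier sample lower bound superlinear in $n$ for a resilient power method, even for one particular rule.

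### B. Our Contributions

We work with the Gaussian model and parameter range of Assumption 1.

Our main result, Theorem 3.1, concerns any bounded rule that sees only the current replies and commutes with translations. The rule may be discontinuous, depend on the coordinate system, treat nodes differently, and change at every iteration. Suppose that batches are fresh and that their size lies between order $nr/\theta^2$ and order $fn^2r/(L^2\theta^2)$. Then a changing set of $f$ nodes can stall the iteration for superpolynomially many steps. The theorem also has versions for a fixed Byzantine set and, for rotation-equivariant rules, for reused data.

Theorem 4.1 gives a rule that matches this threshold in $n$, $r$, $f$, $L$ and $\theta$. For general covariance matrices, the same rule improves the $n^2r^2$ of [1] to $n^2r$.

Theorem 3.2 shows that the GM needs at least order $fr$ times more samples than this rule. When $f/L$ is constant, this matches the sufficient condition of [1].

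### C. Novelty of our proof techniques

A large aggregation error does not by itself stop the power method. The error must cancel the signal along one specific direction. An attacker therefore has to move the output of an arbitrary rule by a prescribed amount in a prescribed direction.

Lemma 5.2 shows that this is possible. Translation equivariance forces the output to correlate with the noise of some group of $f$ nodes. Reverse hypercontractivity then turns this correlation into control along almost every direction. The existence of an influential group is reminiscent of collective coin flipping [11].

A second difficulty is that sample covariance noise depends on the unknown subspace, and a discontinuous rule might exploit this. Lemma 5.3 excludes that possibility by using the part of the previous iteration's noise that no translation-equivariant rule can remove.

### D. Organization

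Sec. II gives the model and the results we quote. Sec. III states the lower bounds and Sec. IV the upper bound. Proofs are in Sec. V and the Appendix. Sec. VI lists extensions and open questions.

## II. Problem Set-up, Notation, and Preliminaries

### A. Problem setup

*1) Data and iteration.* A *basis matrix* is a matrix with orthonormal columns.

**Assumption 1.** The samples are i.i.d. $N(0,\Sigma)$ with $\Sigma=I+\theta U^*U^{*\top}$, where $U^*$ is an $n\times r$ basis matrix and $1/n\le\theta\le1$. At most $f$ of the $L$ nodes are Byzantine in each iteration, with $1\le f\le0.4L$. We have $r,L\le n^{1/50}$, and $n$ exceeds a numerical constant.

We have not optimized the exponents. Node $\ell$ holds an $n\times q$ data matrix $D_\ell$ and forms $\Phi_\ell=D_\ell D_\ell^\top/q$. Our $q$ is the $q_\ell$ of [1]. With *reused data*, as in [1], $D_\ell$ is the same in all iterations. With *fresh batches*, it is redrawn in every iteration.

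The center draws a uniformly random $n\times r$ basis matrix $U_0$. For $t=0,\dots,T-1$, each good node sends $Y_\ell=\Phi_\ell U_t$, and the center computes
$$Z_t=F_t(Y_1,\dots,Y_L),\qquad U_{t+1}=QR(Z_t).\tag{1}$$
Here $QR$ denotes Gram–Schmidt orthonormalization.

*2) Aggregation rules.* Fix $1\le\Lambda\le n^{1/50}$.

**Definition 1.** A Borel map $F:(\mathbb R^{n\times r})^L\to\mathbb R^{n\times r}$ is *admissible* if, for all inputs and all $X$,
$$F(Y_1+X,\dots,Y_L+X)=F(Y_1,\dots,Y_L)+X,\qquad \|F(Y_1,\dots,Y_L)\|_F\le\Lambda\max_\ell\|Y_\ell\|_F .$$
It is *anonymous* if it is invariant under permutations of the nodes. It is *rotation-equivariant* if $F(OY_1,\dots,OY_L)=OF(Y_1,\dots,Y_L)$ for every orthogonal $n\times n$ matrix $O$.

The GM, Krum and minimum-diameter averaging are admissible with $\Lambda=1$ and are rotation-equivariant. The coordinate-wise median and trimmed mean are admissible with $\Lambda=\sqrt L$.

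The rules $F_t$ may depend on all model parameters except $U^*$. They may also use random bits independent of $U^*$, $U_0$ and the data. We condition on these bits throughout.

*3) Attacks.* As in [1], [5], the adversary is omniscient and computationally unbounded. It knows $\Sigma$, the data and the rules, including their random bits. It chooses the Byzantine replies. We say that the iteration *stalls* if $SD(U_t,U^*)\ge0.99$ for all $t\le T$, where $SD(U,U^*)=\|(I-U^*U^{*\top})U\|$.

### B. Notation

The norm $\|\cdot\|$ is Euclidean or spectral. We write $P_{\mathcal V}$ and $P_{\mathc V}^\perp$ for the projections onto a subspace $\mathcal V$ and onto its orthogonal complement. The letters $c,C$ denote positive numerical constants that may change between uses. An event is *negligible* if its probability is at most $\exp(-cn^{0.2})$.

Put $E_\ell=\sqrt q(\Phi_\ell-\Sigma)$. At an iterate $U$, the noise of node $\ell$ is $G_\ell=E_\ell U$, and $\mathbf G=[G_1,\dots,G_L]$. The rescaled rule $F(\mathbf G)=\sqrt qF_t(\mathbf G/\sqrt q)$ inherits the properties in Definition 1. We have
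$$Z_t=\Sigma U_t+W_t,\qquad W_t=F(\mathbf G+\boldsymbol\Delta)/\sqrt q,\tag{2}$$
where $\boldsymbol\Delta=[\Delta_1,\dots,\Delta_L]$ is chosen by the adversary and vanishes at the good nodes.

For an $r\times r$ matrix $K$, let $\gamma_K$ be the law under which all rows of all the $G_\ell$ are i.i.d. $N(0,K)$.

### C. Results used

**Claim 2.1** (Reverse hypercontractivity [12], [13]). Let $X,Y$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$, where $0\le\varrho\le1/2$. For Borel sets $A,B$,
$$\Pr(X\in A,\,Y\in B)\ge\Pr(X\in A)^2\Pr(Y\in B)^2.$$

**Claim 2.2** (Random initialization). With probability at least $0.99$,
$$c/\sqrt{nr}\le\sigma_{\min}(U^{*\top}U_0)\le C/\sqrt{nr}.$$

This follows from Edelman's estimates for square Gaussian matrices [14], since the singular values of an $n\times r$ Gaussian matrix are of order $\sqrt n$.

**Claim 2.3** (Noisy power method [2]). Let $\Phi^*\succeq0$ have eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, top $r$ eigenvectors $U^*$, and gap $g=\sigma_r-\sigma_{r+1}>0$. Let $U_{t+1}=QR(\Phi^*U_t+W_t)$, $s_0=\sigma_{\min}(U^{*\top}U_0)$ and $\epsilon<1/2$. Suppose $5\|W_t\|\le\epsilon g$ and $5\|U^{*\top}W_t\|\le s_0g$ for all $t<T$. If $T\ge C(\sigma_r/g)\log(1/(s_0\epsilon))$, then $SD(U_T,U^*)\le\epsilon$.

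We also use standard bounds on Gaussian norms, singular values and sample covariances [15]. They give part (i) below. Part (ii) holds because $P_{\mathcal V}^\perp D_\ell$ is standard Gaussian on $\mathcal V^\perp$ and independent of $P_{\mathcal V}D_\ell$.

**Fact 2.4.** Let $q\ge n$. Let $\mathcal V\supseteq\operatorname{span}U^*$ be a fixed subspace of dimension at most $4r$, and let $V$ be a fixed basis matrix with columns in $\mathcal V$.

(i) Outside a negligible event, $\|E_\ell\|\le C\sqrt n$ and $\|P_{\mathcal V}E_\ell P_{\mathcal V}\|\le n^{0.1}$ for all $\ell$.

(ii) Given $P_{\mathcal V}D_\ell$, the matrix $P_{\mathcal V}^\perp E_\ell V$ has i.i.d. $N(0,V^\top\Phi_\ell V)$ rows in any fixed orthonormal basis of $\mathcal V^\perp$.

## III. Lower Bounds

### A. All admissible rules

Define
$$q_k(j)=c\,\frac{j\,n^2r}{L^2\big((1+\theta)^{2k}-1\big)^2}.$$

**Theorem 3.1.** Let Assumption 1 hold, and let $U^*$ be uniformly distributed. Let $F_0,\dots,F_{T-1}$ be admissible, with $T\le\exp(n^{0.1})$. Suppose that batches are fresh and $q\ge400\Lambda^2nr/\theta^2$. In each of the following cases, some attack stalls the iteration with probability at least $0.9$.

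**(a)** The Byzantine set may change between iterations, and
$$q\le c\,\frac{f\,n^2r}{L^2\theta^2}.$$

**(b)** The rules are anonymous, the Byzantine set is any prescribed set of $f$ nodes, and $q\le q_k(f)$ for $k=\lceil4(L/f)\log(100T)\rceil$.

**(c)** The adversary, knowing all batches, chooses one Byzantine set for the whole run, and $q\le q_k(1)$ for $k=\lceil T/f\rceil$.

In (b) and (c) we also require $k(1+\theta)^{2k}\le n^{1/30}$. Parts (a) and (c) remain true with reused data if the rules are rotation-equivariant and, in addition, $q\ge n^{3/2}T^2$.

*Proof.* See Secs. V-C and V-D. ∎

By averaging, each conclusion also holds for some fixed $U^*$.

To interpret (b), take $f/L$ constant and $T=O(\theta^{-1}\log n)$, as in [1]. Then $(1+\theta)^{2k}-1\le\theta\,\mathrm{polylog}(n)$. So a fixed set achieves the bound in (a) up to logarithmic factors.

To interpret (c), take $\theta$ constant, $T=A\log n$ for a constant $A\ge1$, and $f\ge100A$. Then a fixed set forces order $n^{2-4A/f}r/L^2$ samples, even for rules that favor particular nodes.

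### B. The geometric median

ResPowMeth [1, Algorithm 2] discards replies whose Frobenius norm exceeds $1.1(1+\theta)\sqrt r$. It then returns a point whose sum of Frobenius distances to the remaining replies is within a factor $1+\epsilon_{\rm GM}$ of the minimum. As in the proof of [1, Theorem 3.4], we take the initial matrix to be orthonormal.

**Theorem 3.2.** Let Assumption 1 hold. Fix any $U^*$ and any set of $f$ Byzantine nodes. Run ResPowMeth on reused data with $\epsilon_{\rm GM}\le c(f/L)^2$. If
$$C\,nr\max\Big\{\frac1{\theta^2},\frac{T^2L^2}{f^2}\Big\}\ \le\ q\ \le\ c\,\frac{f^2n^2r^2}{L^2\theta^2},$$
then some attack stalls the iteration with probability at least $0.9$.

*Proof.* See Sec. V-E. ∎

## IV. A Rule That Attains the Bound

### A. Spectral subset mean

For $\mathcal S\subseteq[L]$, let $\bar Y_{\mathcal S}$ be the mean of the replies in $\mathcal S$. Let $\sigma(\mathcal S)$ be the spectral norm of the $n\times|\mathcal S|r$ matrix $[\,Y_\ell-\bar Y_{\mathcal S}\,]_{\ell\in\mathcal S}$. The *spectral subset mean* returns $\bar Y_{\mathcal S}$ for the set of size $L-f$ that minimizes $\sigma(\mathcal S)$, averaging over ties.

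This adapts the smallest-maximum-eigenvalue rule of Allouah et al. [16]. We place the replies side by side instead of vectorizing them. The rule is admissible with $\Lambda=1$, anonymous and rotation-equivariant. It enumerates subsets, so it is practical only for small $L$.

**Theorem 4.1.** Let $1/n\le\epsilon<1/2$, and use the spectral subset mean in (1). The data may be fresh or reused, and the Byzantine set may change between iterations. In each case below, with probability at least $0.9$, we have $SD(U_T,U^*)\le\epsilon$ under every attack.

**(a)** Assumption 1 holds, $T=\lceil C\theta^{-1}\log n\rceil$, and
$$q\ge\frac C{\theta^2}\max\Big\{\frac{f\,n^2r}{L^2},\ \frac n{L\epsilon^2}\Big\}.$$

**(b)** The parameters $n,r,f,L$ are as in Assumption 1, but the population matrix is any $\Phi^*\succeq0$ with gap $g$. We have $T=\lceil C(\sigma_r/g)\log n\rceil$, and every good node satisfies
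$$\|\Phi_\ell-\Phi^*\|\le c\,g\min\{\epsilon,\ 1/\sqrt{nr}\}.$$

*Proof.* See Sec. V-F. ∎

### B. Discussion and comparisons

Part (b) replaces the term $1/(r\sqrt n)$ in [1, Theorem 3.4] by $1/\sqrt{nr}$. For sub-Gaussian PCA, this reduces $n^2r^2$ to $n^2r$. Table I summarizes the bounds.

**Table I.** Order of $q\theta^2$ for constant accuracy under Assumption 1, with $T$ of order $\theta^{-1}\log n$.

| Method | Sufficient | Necessary | Setting of the lower bound |
|---|---|---|---|
| ResPowMeth | $n^2r^2$ [1] | $f^2n^2r^2/L^2$ | reused data, fixed set |
| Best admissible rule | $fn^2r/L^2$ | $fn^2r/L^2$ | fresh batches, changing set |
| Best rotation-equivariant admissible rule | $fn^2r/L^2$ | $fn^2r/L^2$ | reused data, changing set |
| Subspace Median | $nr$ [1] | – | – |

The last row shows that any lower bound of order $n^2$ must restrict the algorithm. Subspace Median escapes ours because each node completes its own power method before anything is aggregated.

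## V. Proofs for Secs. III and IV

### A. Holding back one direction

Let $a_0$ be a unit vector minimizing $\|U^{*\top}U_0a_0\|$. Define unit vectors $a_t\in\mathbb R^r$ by
$$U_{t+1}a_{t+1}=Z_ta_t/\|Z_ta_t\|,$$
and put $m_t=U^{*\top}U_ta_t$. Then $SD(U_t,U^*)\ge\sqrt{1-\|m_t\|^2}$.

Given $\rho,\delta>0$, define the target $p_t=-\min\{1+\theta,\rho/\|m_t\|\}\,m_t$. It satisfies $\|p_t\|\le\rho$. Call iteration $t$

- *active* if $\|U^{*\top}W_ta_t-p_t\|\le\delta\rho$;
- *idle* if $\|U^{*\top}W_ta_t\|\le\delta\rho$.

Divide the iterations into consecutive windows of length $k$.

**Lemma 5.1.** Put $\alpha=(1+\theta)^2$ and $\mu=\rho/(2(\alpha^k-1))$. Suppose that $\rho\le\theta/20$, $4k\alpha^{2k}\delta\le1$ and $\|m_0\|\le\mu$. Suppose also that every iteration is active or idle and has $\|W_t\|\le\theta/2$. If every complete window contains an active iteration, then the iteration stalls.

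*Proof.* We have $\|Z_ta_t\|\ge1-\theta/2\ge1/(1+\theta)$ and
$$U^{*\top}Z_ta_t=(1+\theta)m_t+U^{*\top}W_ta_t.$$
So an idle iteration gives $\|m_{t+1}\|\le\alpha\|m_t\|+2\delta\rho$. An active one gives $\|m_{t+1}\|\le(\alpha\|m_t\|-\rho)_++2\delta\rho$.

Consider a window that starts with $\|m_t\|\le\mu$. Within it, the error terms accumulate to at most
$$2k\alpha^k\delta\rho\le\rho/(2\alpha^k)\le\min\{\mu,\rho/2\}.$$
Since $\alpha^k\mu=\mu+\rho/2$, a complete window ends with
$$\|m_{t+k}\|\le(\mu-\rho/2)_++\min\{\mu,\rho/2\}=\mu.$$
At all times, $\|m_t\|\le\mu+\rho\le2\rho/\theta\le0.1$. ∎

### B. Steering an arbitrary rule

Partition the nodes into $N=\lceil L/f\rceil\le2L/f$ blocks of size at most $f$, and put
$$R=\sqrt{fn}/(5L).$$
Call $\mathbf G$ *regular* if $\max_\ell\|G_\ell\|_F\le3\sqrt{nr}$.

A set $J$ of nodes *reaches* $(a,p)\in\mathbb R^r\times\mathbb R^r$ if some $\boldsymbol\Delta$ supported on $J$, with $\max_\ell\|\Delta_\ell\|_F\le6\sqrt{nr}$, satisfies
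$$\|U^{*\top}F(\mathbf G+\boldsymbol\Delta)a-p\|\le n^{0.4}.\tag{3}$$
The pair $(U^*,\mathbf G)$ is *steerable* if all of the following hold:

- $\mathbf G$ is regular;
- $\|U^{*\top}F(\mathbf G)\|\le n^{0.4}$;
- every $(a,p)$ with $\|a\|=1$ and $\|p\|\le R$ is reached by some block.

The sets defined by (3) are analytic, so they are universally measurable and admit universally measurable choices of $\boldsymbol\Delta$. Bounds on the probability of non-steerability are meant in outer measure.

**Lemma 5.2.** Let $F$ be admissible and $I\preceq K\preceq2I$. Let $U^*$ be uniform and $\mathbf G\sim\gamma_K$, independently. Then $(U^*,\mathbf G)$ is steerable except with probability $\exp(-n^{0.69})$.

*Proof.* Put $H=n^{0.7}$. Write $U^*=\Omega(\Omega^\top\Omega)^{-1/2}$, with $\Omega$ a standard Gaussian $n\times r$ matrix. Except with probability $Ce^{-H}$, the matrix $\mathbf G$ is regular and
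$$\|\sqrt n(\Omega^\top\Omega)^{-1/2}-I\|\le C\sqrt{H/n},\qquad\|\Omega^\top F(\mathbf G)\|\le4\sqrt H\,\|F(\mathbf G)\|.\tag{4}$$
On this event, $\|U^{*\top}F(\mathbf G)\|\le C\Lambda\sqrt{rH}\le n^{0.4}$. It remains to prove the third condition. First fix $(a,p)$, and put $\phi=F(\mathbf G)a$.

*Step 1: some block has influence.* Let $s=\sqrt{a^\top Ka}\ge1$ and $\xi_\ell=G_\ell a/s\sim N(0,I_n)$. Let $\bar G$ and $\bar\xi$ denote averages over all nodes. Translation equivariance gives
$$\phi=s\bar\xi+\phi',\qquad\phi'=F(G_1-\bar G,\dots,G_L-\bar G)a,$$
and $\phi'$ is independent of $\bar\xi$.

The variable $L\|\bar\xi\|^2$ is $\chi^2_n$. Given $\phi'$, the variable $L\langle\phi',\bar\xi\rangle$ is centered Gaussian with variance $L\|\phi'\|^2$. For regular $\mathbf G$ this variance is at most $36L\Lambda^2nr\le36n^{1.08}$. Hence $L\langle\phi,\bar\xi\rangle\ge0.8n$, except with probability $Ce^{-H}$.

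For a block $J$, put
$$\xi_J=|J|^{-1/2}\sum_{\ell\in J}\xi_\ell,\qquad\omega_J=\langle\phi,\xi_J\rangle/\sqrt n.$$
We have shown that $\sum_J\sqrt{|J|}\,\omega_J\ge0.8\sqrt n$. So some block has $\omega_J\ge0.8\sqrt n/(N\sqrt f)\ge2R$.

For $\omega\in\{2R,2R+1,\dots\}$, say that $\mathbf G$ has *type* $(J,\omega)$ if it is regular and $\omega\le\omega_J<\omega+1$. Regularity implies $\omega_J\le n$, so there are at most $n^2$ types. Except with probability $Ce^{-H}$, the matrix $\mathbf G$ has at least one type.

*Step 2: the block has many alternatives of the same type.* The vector $\xi_J$ is standard Gaussian. It is independent of the residual
$$\Big(G_\ell-\mathbb 1_{\ell\in J}\,|J|^{-1/2}\,\xi_J(Ka/s)^\top\Big)_{\ell\in[L]}.$$
Changing $\xi_J$ with the residual fixed changes only the replies in $J$.

Given the residual, let $\mathcal A\subseteq\mathbb R^n$ be the set of values of $\xi_J$ that produce type $(J,\omega)$. By Fubini's theorem, the probability that $\mathbf G$ has this type while $\mathcal A$ has Gaussian measure below $e^{-H}$ is at most $e^{-H}$.

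After discarding probability $n^2e^{-H}$, we may therefore fix a matrix $\mathbf G$ and a type of it for which $\mathcal A$ has measure at least $e^{-H}$. Write $\phi(\xi)$ for the value of $\phi$ when $\xi_J=\xi$.

*Step 3: for almost every $\Omega$, some alternative hits the target.* Define the closed set
$$\mathcal B=\Big\{M\in\mathbb R^{n\times r}:\ \|M^\top\phi(\xi)/\sqrt n-p\|\ge14n^{0.38}\text{ for all }\xi\in\mathcal A\Big\}.$$
We bound its Gaussian measure by an auxiliary coupling.

Write $p=\varrho\omega e$, with $e$ a unit vector and $0\le\varrho\le1/2$. Let $X,X'$ be independent standard Gaussian $n\times r$ matrices, and set
$$\xi=Xe,\qquad M=\varrho X+\sqrt{1-\varrho^2}\,X'.$$
Given $\xi\in\mathcal A$, the vector $M^\top\phi(\xi)/\sqrt n$ is Gaussian. Its mean is $\varrho e\langle\phi(\xi),\xi\rangle/\sqrt n$, which is within $1/2$ of $p$. Its covariance is at most $(\|\phi(\xi)\|^2/n)I\preceq9\Lambda^2rI$.

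Its distance from its mean therefore exceeds $12\Lambda\sqrt{rH}\le12n^{0.38}$ with probability at most $e^{-4H}$. Together with Claim 2.1, this gives
$$e^{-2H}\Pr(M\in\mathcal B)^2\le\Pr(\xi\in\mathcal A,\ M\in\mathcal B)\le e^{-4H}.$$
Thus $\mathcal B$ has Gaussian measure at most $e^{-H}$.

The actual matrix $\Omega$ is independent of $\mathbf G$, so $\Omega\notin\mathcal B$ except with probability $e^{-H}$. By (4), some $\xi\in\mathcal A$ then satisfies
$$\|U^{*\top}\phi(\xi)-p\|\le14n^{0.38}+C\sqrt H\le n^{0.4}/2.$$
The original and the modified configurations are both regular. So their difference is a permitted $\boldsymbol\Delta$.

*Step 4: all targets.* Apply Steps 1–3 on $1/n$-nets for $a$ and $p$. These contain $e^{O(r\log n)}$ pairs. Since $\|F(\mathbf G+\boldsymbol\Delta)\|\le9\Lambda\sqrt{nr}\le n$, moving to the nearest pair changes the left side of (3) by at most $2$. A union bound completes the proof. ∎

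### C. Proof of Theorem 3.1 for fresh batches

The actual noise depends on $U^*$ and $U_t$. Moreover, $U_t^\top G_\ell$ is symmetric, so for $r\ge2$ the law of $\mathbf G$ given $U_t$ is singular. We recover a density by averaging over part of $U_t$.

Let $\mathcal F$ be a $\sigma$-field that determines $U^*$. Call a random basis matrix $U$ *diffuse given* $\mathcal F$ if there is an $\mathcal F$-measurable subspace $\mathcal W\supseteq\operatorname{span}U^*$, of dimension at most $3r$, such that:

- $P_{\mathcal W}U$ is $\mathcal F$-measurable;
- the conditional law of $U$ is invariant under orthogonal maps that fix $\mathcal W$ pointwise;
- $\sigma_{\min}(P_{\mathcal W}^\perp U)\ge n^{-4}$.

Given the first condition, the third is an $\mathcal F$-measurable event, and $U^\top\Sigma U$ is $\mathcal F$-measurable.

**Lemma 5.3.** Let $q\ge n$, and let $U$ be diffuse given $\mathcal F$. Let $\mathbf G$ be the noise at $U$ from a fresh batch. Let $K$ be $\mathcal F$-measurable, with $I\preceq K\preceq2I$ and $\|K-U^\top\Sigma U\|\le1/n$. Then, for every measurable set $\mathcal N$,
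$$\Pr(\mathbf G\in\mathcal N\mid\mathcal F)\le e^{n^{0.65}}\gamma_K(\mathcal N)+e^{-cn^{0.2}}.$$

The proof is in the Appendix. Note that $n\le q\le n^5$ in all cases of Theorem 3.1.

*The attack.* Consider iteration $t$ and put $\mathcal V=\operatorname{span}(U^*,U_t)$. Condition on the past and on the matrices $P_{\mathcal V}D_\ell$. By Fact 2.4(ii), the matrices $N_\ell=P_{\mathcal V}^\perp G_\ell$ are independent Gaussians with row covariances $K_\ell=U_t^\top\Phi_\ell U_t$. Define
$$\bar K=\Big(\sum_\ell K_\ell^{-1}\Big)^{-1},\qquad\bar N=\sum_\ell N_\ell K_\ell^{-1}\bar K,\qquad\tilde G_\ell=G_\ell-\bar N.$$
The row covariance of $\bar N$ is $\bar K$, and so is its cross-covariance with each $N_\ell$. Hence $\bar N$ is conditionally independent of $\tilde{\mathbf G}$.

Since $U^{*\top}\bar N=0$, condition (3) is the same for $\mathbf G$ and $\tilde{\mathbf G}$. If a set available to the adversary reaches $(a_t,\sqrt q\,p_t)$, the adversary applies a corresponding $\boldsymbol\Delta$. It selects $\boldsymbol\Delta$ using only $\tilde{\mathbf G}$ and the past. Otherwise it sets $\boldsymbol\Delta=0$.

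*Every pair is steerable, outside a negligible event.* Suppose $U_t$ is diffuse. Choose $K$ in Lemma 5.3 from a fixed $1/n$-net of $\{I\preceq K\preceq2I\}$, which has at most $(Cn)^{r^2}$ elements. Let $\mathcal N$ be the set of configurations that are not steerable for the given $U^*$. Summing over the net, averaging over $U^*$ and using Lemma 5.2, we find that steerability fails with probability at most
$$(Cn)^{r^2}e^{n^{0.65}}e^{-n^{0.69}}+e^{-cn^{0.2}}.$$
This is negligible.

The initial matrix $U_0$ is diffuse outside a negligible event, with $\mathcal W=\operatorname{span}U^*$. For the next iterate, translation equivariance gives
$$Z_t=Z^0+\bar N/\sqrt q,\qquad Z^0=\Sigma U_t+F(\tilde{\mathbf G}+\boldsymbol\Delta)/\sqrt q,$$
and $Z^0$ is conditionally independent of $\bar N$.

Take $\mathcal W=\mathcal V+\operatorname{span}Z^0$. Let $\mathcal F$ be generated by the variables already conditioned on, together with $\tilde{\mathbf G}$, $P_{\mathcal W}\bar N$ and $\bar N^\top P_{\mathcal W}^\perp\bar N$. Then $Z_t^\top Z_t$ is $\mathcal F$-measurable, and hence so is the triangular factor of $Z_t$. The first two conditions for $U_{t+1}$ to be diffuse follow.

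Outside a negligible event, $\|Z_t\|\le3$ and $\bar K\succeq I/(2L)$, and therefore
$$\sigma_{\min}(P_{\mathcal W}^\perp U_{t+1})\ge c\sqrt{n/(Lq)}\ge n^{-4}.$$
A union bound over the first iteration at which something fails proves the assertion.

*Applying Lemma 5.1.* Take $\rho=R/\sqrt q$ and $\delta=n^{0.4}/R\le5n^{-0.08}$. When all pairs are steerable, every iteration is active or idle, and
$$\|W_t\|\le9\Lambda\sqrt{nr/q}\le\theta/2.$$
Also $\rho\le\theta/20$ and $4k\alpha^{2k}\delta\le20n^{1/15-0.08}\le1$. By Claim 2.2, the condition $q\le q_k(f)$ gives $\|m_0\|\le\mu$ with probability at least $0.99$. It remains to place an active iteration in every complete window.

**(a)** Take $k=1$, and note that $\alpha-1\le3\theta$. In each iteration, the adversary corrupts a block that reaches the target.

**(b)** Let $J$ be the prescribed set. Given the past, the batches are exchangeable. Since the rule is anonymous, the conditional probability that a set reaches the target depends only on its size, and it is nondecreasing in the size. Hence
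$$\Pr(J\text{ reaches the target}\mid\text{past})\ge\frac1N\Pr(\text{some block reaches it}\mid\text{past}).$$
By Markov's inequality, the right side is at least $1/(2N)\ge f/(4L)$ at all times, outside a negligible event. Apart from that event, some complete window lacks an active iteration with probability at most $Te^{-kf/(4L)}\le0.01$.

**(c)** Use all the preceding arguments with $f$ replaced by $1$, so that blocks are single nodes. The adversary acts only in the first iteration of each complete window. This uses at most $\lfloor T/k\rfloor\le f$ nodes. Knowing all batches, it can simulate the run and name these nodes in advance. ∎

### D. Proof of Theorem 3.1 for reused data

Let $\mathcal V=\operatorname{span}(U^*,U_0)$, and let $V$ be a basis matrix for it. Note that $\Sigma$ preserves $\mathcal V$ and is the identity on $\mathcal V^\perp$.

**Lemma 5.4.** Let $q\ge n$. Outside a negligible event, there are matrices $Q_1,\dots,Q_L$, each of the size of $V$, with the following properties. The matrix $[Q_1,\dots,Q_L]$ is a basis matrix orthogonal to $\mathcal V$. In any run with $\|W_j\|\le\nu$ for all $j<t$, where $t\nu\le1/20$, we have
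$$\|E_\ell U_t-\sqrt n\,Q_\ell B\|\le C\zeta\sqrt n\quad\text{for all }\ell,\qquad\zeta=t\nu+n^{-0.4}.\tag{5}$$
Here $B=(V^\top\Sigma V)^{1/2}V^\top U_t$ has singular values in $[0.99,\sqrt2]$.

*Proof.* By Fact 2.4(ii), $P_{\mathcal V}^\perp E_\ell V=X_\ell(V^\top\Phi_\ell V)^{1/2}$, where the $X_\ell$ are independent standard Gaussian matrices on $\mathcal V^\perp$. Let $[Q_1,\dots,Q_L]$ be the polar factor of $[X_1,\dots,X_L]$.

Outside a negligible event, the singular values of $[X_1,\dots,X_L]$ lie within $Cn^{0.1}$ of $\sqrt n$. With Fact 2.4(i), this gives
$$\|E_\ell V-\sqrt n\,Q_\ell(V^\top\Sigma V)^{1/2}\|\le Cn^{0.1}.$$

Put $\eta_j=\|P_{\mathcal V}^\perp U_j\|$. Then $\eta_0=0$ and $\eta_{j+1}\le(\eta_j+\nu)/(1-\nu)$. So
$$\eta_t\le(1-\nu)^{-t}-1\le2t\nu\le0.1.$$
Now write $U_t=VV^\top U_t+P_{\mathcal V}^\perp U_t$ and use $\|E_\ell\|\le C\sqrt n$. ∎

We show by induction on $t$ that, on the event of Lemma 5.4, every pair $(U^*,\mathbf G)$ in the run is steerable. Parts (a) and (c) then follow as in Sec. V-C.

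The induction hypothesis lets us take $\nu=9\Lambda\sqrt{nr/q}$. Since $q\ge n^{3/2}T^2$, we get $\zeta\le Cn^{-0.22}$. By (5), $\mathbf G$ is regular, $\sigma_{\min}(\mathbf G)\ge0.9\sqrt n$, and
$$\|U^{*\top}v\|\le Cn^{-0.21}\|v\|\quad\text{for all }v\in\operatorname{span}\mathbf G.\tag{6}$$

By equivariance, $F(\mathbf G)-G_1$ is fixed by every orthogonal map that fixes all the differences $G_\ell-G_1$. Its columns therefore lie in the column span of these differences. So for a unit vector $a$,
$$\phi=F(\mathbf G)a=\sum_\ell G_\ell w_\ell,\qquad w_\ell\in\mathbb R^r,\quad\sum_\ell w_\ell=a.$$
Since $\|\phi\|\le3n^{0.53}$, inequality (6) gives $\|U^{*\top}F(\mathbf G)\|\le n^{0.4}$.

Some block $J$ has $\sum_{\ell\in J}a^\top w_\ell\ge1/N$. For this block, $(\sum_{\ell\in J}\|w_\ell\|^2)^{1/2}\ge\sqrt f/(2L)$. Let $\mathcal H$ be the column span of the $G_\ell$ with $\ell\notin J$. The bound on $\sigma_{\min}(\mathbf G)$ gives
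$$\|P_{\mathcal H}^\perp\phi\|\ge0.45\sqrt{fn}/L\ge R.$$

Given $\|p\|\le R$, choose $v$ orthogonal to $\mathcal H$ and $U^*$ such that $P_{\mathcal H}^\perp U^*p+v$ has the same norm as $P_{\mathcal H}^\perp\phi$. Let $O$ be an orthogonal map that fixes $\mathcal H$ pointwise and sends $P_{\mathcal H}^\perp\phi$ to $P_{\mathcal H}^\perp U^*p+v$.

The nodes in $J$ replace $G_\ell$ by $OG_\ell$. Since $O$ fixes the other noise matrices, $\phi$ becomes $O\phi$. By (6),
$$\|U^{*\top}O\phi-p\|=\|U^{*\top}P_{\mathcal H}(\phi-U^*p)\|\le Cn^{0.32}\le n^{0.4}.$$
Thus $J$ reaches $(a,p)$, which completes the induction. ∎

### E. Proof of Theorem 3.2

Put $\lambda=c_1f/L$ for a small constant $c_1$. We will apply Lemma 5.1 with
$$k=1,\qquad\delta=1/64,\qquad\rho=\lambda\sqrt{nr/q}.$$
On the event of Lemma 5.4, we show by induction that each iteration is active and has $\|W_t\|\le\nu:=3\sqrt{nr/q}$. The lower bound on $q$ and Assumption 1 make $\zeta$ in (5) smaller than any prescribed constant multiple of $\lambda$.

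Let $h=L-f\ge2$, and let $\bar G$ be the mean noise of the good nodes. By (5), every good node satisfies
$$\|G_\ell-\bar G\|_F=s(1+O(\zeta)),\qquad s=\sqrt{n(1-1/h)}\,\|B\|_F\in\big[0.7\sqrt{nr},\sqrt{2nr}\big].$$
Also $\|U^{*\top}\bar G\|\le C\zeta\sqrt n$.

All Byzantine nodes send the reply whose noise is
$$G^\sharp=\bar G+\sqrt q\,U^*p_ta_t^\top.$$
Since $q\ge Cn$, all good and Byzantine replies pass the norm filter.

We have $\|G^\sharp-\bar G\|_F\le\lambda\sqrt{nr}$. So $\|G_\ell-G^\sharp\|_F=s(1+O(\lambda))$ for good $\ell$, and
$$\Big\|\sum_{\ell\text{ good}}\frac{G_\ell-G^\sharp}{\|G_\ell-G^\sharp\|_F}\Big\|_F\le\frac hs\|\bar G-G^\sharp\|_F+Ch\lambda\le CL\lambda\le\frac f2.$$
By convexity, moving from $G^\sharp$ to $G^\sharp+X$ decreases the sum of distances to the good nodes by at most $(f/2)\|X\|_F$. It increases the sum of distances to the Byzantine nodes by $f\|X\|_F$.

Thus $G^\sharp$ is the GM. Its objective value is at most $2Ls$, so every $(1+\epsilon_{\rm GM})$-approximate GM lies within $4\epsilon_{\rm GM}Ls/f$ of it. It follows that $\|W_t\|\le\nu$ and
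$$\sqrt q\,\|U^{*\top}W_ta_t-p_t\|\le C\zeta\sqrt n+4\epsilon_{\rm GM}Ls/f\le\lambda\sqrt{nr}/64.$$
This completes the induction.

Finally, $q\ge Cnr/\theta^2$ gives $\nu\le\theta/2$ and $\rho\le\theta/20$. By Claim 2.2, the upper bound on $q$ gives $\|m_0\|\le\rho/(6\theta)\le\mu$ with probability at least $0.99$. Lemma 5.1 applies. ∎

### F. Proof of Theorem 4.1

For any family of matrices and any nonempty $\mathcal I\subseteq\mathcal S$,
$$\|\bar Y_{\mathcal I}-\bar Y_{\mathcal S}\|=\frac1{|\mathcal I|}\Big\|\sum_{\ell\in\mathcal S\setminus\mathcal I}(Y_\ell-\bar Y_{\mathcal S})\Big\|\le\frac{\sqrt{|\mathcal S\setminus\mathcal I|}}{|\mathcal I|}\,\sigma(\mathcal S).\tag{7}$$
Let $\mathcal S$ be a minimizing set, and let $\mathcal I$ be its good nodes. Then $|\mathcal I|\ge L-2f\ge L/5$. The bounds below are preserved by averaging over ties.

**(a)** Let $\mathbf G$ be the uncorrupted noise of all $L$ nodes, with mean $\bar G$. Centering does not increase the spectral norm. Comparing $\mathcal S$ with a set of good nodes therefore gives $\sigma(\mathcal S)\le\|\mathbf G\|/\sqrt q$.

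Apply (7) to $\mathcal I\subseteq\mathcal S$ for the received replies, and to $\mathcal I\subseteq[L]$ for the uncorrupted ones. This gives
$$\|\sqrt q\,W_t-\bar G\|\le13\sqrt f\,\|\mathbf G\|/L.\tag{8}$$

Work on the event of Lemma 5.4, for every batch if batches are fresh. This event does not depend on the attack. Assume inductively that $\|W_j\|\le\nu:=28\sqrt{n/(Lq)}$ for $j<t$. Then
$$T\nu\le C\sqrt{L/n}\,\log n\le n^{-0.4}.$$
So (5) gives $\|\mathbf G\|\le2\sqrt n$, $\|\bar G\|\le2\sqrt{n/L}$ and $\|U^{*\top}\bar G\|\le Cn^{0.1}$. By (8),
$$\|W_t\|\le\nu,\qquad\|U^{*\top}W_t\|\le\frac{27}L\sqrt{\frac{fn}q}.$$
This closes the induction. Claims 2.2 and 2.3 give the result.

**(b)** Let $b$ bound $\|\Phi_\ell-\Phi^*\|$ at the good nodes. Then $\sigma(\mathcal S)\le b\sqrt L$ and $\|\bar Y_{\mathcal I}-\Phi^*U_t\|\le b$. By (7),
$$\|Z_t-\Phi^*U_t\|\le b+5b\sqrt{f/L}\le5b.$$
Claims 2.2 and 2.3 again give the result. ∎

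## VI. Conclusions, Extensions and Open Questions

A random starting subspace contains a direction whose overlap with $U^*$ is of order $1/\sqrt{nr}$. One iteration increases this overlap by order $\theta/\sqrt{nr}$. In the settings of Theorem 3.1(a), some $f$ nodes can subtract order $\sqrt{fn/q}/L$ from it, whatever the rule. Equating these two quantities gives the sample complexity, and the spectral subset mean attains it.

### A. Extensions

A smaller step size does not help. Replace (1) by $U_{t+1}=QR((1-\beta)U_t+\beta Z_t)$, with $1/n\le\beta\le1$. This is a projected gradient (Oja) iteration. Its input to $QR$ is $(I+\beta\theta U^*U^{*\top})U_t+\beta W_t$.

Lemma 5.1 applies with $(\beta\theta,\beta\rho)$ in place of $(\theta,\rho)$, and for $k=1$ it still has $\mu\ge\rho/(6\theta)$. The iterates remain diffuse because $c\beta\sqrt{n/(Lq)}\ge n^{-4}$, and Lemma 5.4 is unaffected. So Theorem 3.1(a) holds unchanged.

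### B. Open Questions

Our lower bounds do not cover momentum, iterates with more than $r$ columns, or rules whose random bits are hidden from the adversary. With reused data, we do not know whether rotation equivariance can be dropped. We also do not know whether the fixed-set bound in Theorem 3.1(c) is tight.

## Appendix: Proof of Lemma 5.3

Condition on $\mathcal F$. Multiply each $G_\ell$ on the right by $K^{-1/2}$, so that the reference law becomes standard Gaussian. Put $d=Lr$, $w=\dim\mathcal W$ and $n'=n-w-r$.

Both the true law and the reference law are invariant under orthogonal maps that fix $\mathcal W$ pointwise. They therefore have the same conditional law given the maximal invariant
$$(\mathbf M,S)=\big(P_{\mathcal W}\mathbf G,\ \mathbf G^\top P_{\mathcal W}^\perp\mathbf G\big).$$
It suffices to compare the two laws of this pair.

Under the reference law, $\mathbf M$ is a standard Gaussian $w\times d$ matrix, and $S$ is independent of it with density $\pi_{n'+r}$. Here
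$$\pi_j(S)=\kappa_j(\det S)^{(j-d-1)/2}e^{-\operatorname{tr}S/2},\qquad\kappa_j^{-1}=2^{jd/2}\,\Gamma_d(j/2),$$
is the Wishart density on positive definite matrices.

For the true law, condition also on $U$. The subspace $\mathcal V=\mathcal W+\operatorname{span}U$ has dimension $w+r$. Let $\mathbf A$ and $\mathbf H$ be the coordinates of $\mathbf G$ on $\mathcal V\cap\mathcal W^\perp$ and on $\mathcal V^\perp$. Then $S=\mathbf A^\top\mathbf A+\mathbf H^\top\mathbf H$.

Put $\hat K_\ell=K^{-1/2}U^\top\Phi_\ell UK^{-1/2}$. By Fact 2.4, outside a negligible event,
$$\|\hat K_\ell-I\|\le2n^{-0.4},\qquad\|\mathbf M\|_F^2+\|\mathbf A\|_F^2\le dn^{0.2},\qquad\tfrac n2I\preceq\mathbf H^\top\mathbf H\preceq2nI.\tag{9}$$
We restrict to (9) and change measure three times.

*First, $\mathbf H$.* Condition on the matrices $P_{\mathcal V}D_\ell$, which determine $\mathbf M$, $\mathbf A$ and the $\hat K_\ell$. The rows of $\mathbf H$ are i.i.d. centered Gaussian with covariance $\operatorname{diag}(\hat K_1,\dots,\hat K_L)$. On (9), the density of $\mathbf H$ is at most
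$$\exp(Cn^{-0.4}\cdot nd)\le\exp(Cn^{0.64})$$
times the standard Gaussian density.

*Second, $S$.* When $\mathbf H$ is standard Gaussian, $S$ has density $\pi_{n'}(S-\mathbf A^\top\mathbf A)$. On (9) we have $\det S\ge1$. Also $\det(S-\mathbf A^\top\mathbf A)\le\det S$. The inequality $\Gamma(x+y)/\Gamma(x)\le(x+y)^y$ gives $\kappa_{n'}/\kappa_{n'+r}\le n^{rd/2}$. Hence
$$\frac{\pi_{n'}(S-\mathbf A^\top\mathbf A)}{\pi_{n'+r}(S)}\le n^{rd/2}e^{\|\mathbf A\|_F^2/2}\le\exp(Cn^{0.24}).$$
After these two steps, $S$ has its reference law and is independent of $\mathbf M$.

*Third, $\mathbf M$.* It remains to bound the marginal law of $\mathbf M$. For this, condition on the matrices $D_\ell^\top U$ instead, which still determine the $\hat K_\ell$. The columns of $D_\ell$ are then independent Gaussians with a common covariance $\Psi$. For $x\in\mathcal W$,
$$x^\top\Psi x=\min_{y}\,(x-Uy)^\top\Sigma(x-Uy)\ge\|x\|^2-\|U^\top x\|^2\ge n^{-8}\|x\|^2.$$
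The last step uses $\|P_{\mathcal W}U\|^2=1-\sigma_{\min}(P_{\mathcal W}^\perp U)^2$.

The $L$ blocks of $\mathbf M$ are thus independent Gaussians. When the first bound in (9) holds, their covariances satisfy $\Psi|_{\mathcal W}\otimes\hat K_\ell\succeq\frac12n^{-8}I$. So the density of $\mathbf M$ is at most $n^{4wd}$. Where $\|\mathbf M\|_F^2\le dn^{0.2}$, the standard Gaussian density is at least $\exp(-Cdn^{0.2})$. The ratio of the two is at most $\exp(Cn^{0.24})$.

The product of the three factors is at most $\exp(n^{0.65})$, uniformly in $U$. Averaging over $U$ proves the lemma. ∎
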